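\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Layered Deadlock-Free Routing at Near-Optimal Throughput\\ Using Few Shared DAGs in Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One directed acyclic graph (DAG) can carry the maximum flow of a single commodity, but loop-free backpressure routing keeps a separate DAG for each of its commodities. In this paper, we ask how many DAGs are needed when all commodities share one sequence of DAGs, called layers, and a packet may move from a layer to any later one. This is the classical layered method of preventing deadlock, in which each layer costs one buffer per node.

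For every undirected network with $n$ nodes and every given feasible traffic matrix, we construct $2^{O(\sqrt{\log n\,\log((\log n)/\eps)})}$ layers that support a $1-\eps$ fraction of every demand. We prove that the exponent is optimal for $1/n\le\eps\le1/\log n$, where the worst-case number of layers is $2^{\Theta(\sqrt{\log n\,\log(1/\eps)})}$. For every fixed throughput fraction strictly between $0$ and $1$, the worst-case number is $2^{(\log n)^{1/2+o(1)}}$. The lower bounds apply to layered schemes, including virtual layers with acyclic channel dependencies. We also show that layers chosen without knowledge of the traffic may have to number $\Omega(n)$ to reach $8/9$ of the optimal throughput.
\end{abstract}

\section{Introduction}

A routing policy should use all the capacity of a network, and it should keep packets from going in circles. Backpressure routing \cite{TE} does the first but not the second. Rai, Li, Paschos and Modiano \cite{RLPM} obtain both for a single commodity by confining backpressure to a directed acyclic graph (DAG), which they improve by reversing links. Their method rests on the fact that the cycles of a single-commodity flow can be cancelled, so that one DAG carries the maximum flow. This fails for several commodities, and their multicommodity algorithm gives each commodity its own DAG. In this paper we study how many DAGs the commodities need when they share them.

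The number of DAGs is a hardware cost in lossless networks. There a full buffer stops its upstream neighbors, and a cycle of full buffers is a deadlock. Giving each commodity a DAG does not prevent deadlock if the commodities share buffers, because a union of DAGs can have cycles. The classical remedy \cite{MS,Tel} is to fix a sequence of DAGs $D_1,\dots,D_k$, called layers, and to give each node one buffer per layer. A packet travels along $D_1$, then along $D_2$, and so on. Two layers connect all pairs of nodes, but come with no throughput guarantee. One layer per destination gives full throughput with $n$ layers. We show that $2^{(\log n)^{1/2+o(1)}}$ layers, chosen for the given traffic, always give 99\% of the optimal throughput in an undirected network. Some networks need that many layers to reach 1\%.

Prior theory on deadlock prevention mostly concerns connectivity and route length. The number of orientations needed for shortest paths is studied in \cite{BDFP,Ste}, buffers are traded against stretch in \cite{AKP}, and the networks that need no virtual channels are characterized in \cite{MM}. These results do not bound link loads. Practical algorithms for arbitrary topologies \cite{LASH,DFSSSP,Nue} build virtual layers whose channel dependencies are acyclic \cite{DS}. They either leave the number of layers uncontrolled or give no throughput guarantee; see \cite{GYT} for a recent account. The path shortening lemma of \cite{KS} gives few layers in good expanders, where short paths suffice, but not in networks of large diameter.

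The closest work is in graph algorithms. Haeupler, Jiang and Saranurak \cite{HJS} represent any directed graph by a DAG with $n^{o(1)}$ copies of each node, which preserves all single-commodity maximum flows within a factor $n^{o(1)}$. A version with costs appears in \cite{HJS2}. The flow shortcuts of Haeupler, Jiang, Long, Saranurak and Wang \cite{HJLSW} carry undirected multicommodity flows in $n^{o(1)}$ steps over auxiliary nodes and links, and lead to $(1+\eps)$-approximate flow algorithms. Both \cite{HJS} and \cite{HJLSW} use Cohen's recursion on large and small clusters \cite{Coh}, and so do we. Our construction uses only orientations of the original links, and it raises the load of each link by a factor of at most $1+\eps$. To our knowledge, neither the upper nor the lower bound on layers given here was known before.

Our contributions are the following.
\begin{itemize}
\item We show that every multicommodity flow in an undirected network can be rerouted on $2^{O(\sqrt{\log n\,\log((\log n)/\eps)})}$ layers, with at most $1+\eps$ times its load on every link (Theorem~\ref{thm:upper}). The bound does not depend on the capacities, the rates or the number of commodities. The layers are computed centrally, in expected polynomial time.
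\item We show that backpressure on these layers stabilizes a $1-\eps$ fraction of the traffic for which they were computed (Corollary~\ref{cor:bp}). The links must be reoriented when the traffic changes, since fixed layers may have to number $\Omega(n)$ (Theorem~\ref{thm:fixed}).
\item We prove a worst-case lower bound for layered schemes (Theorem~\ref{thm:lower}). It matches the exponent of the upper bound within a constant factor for $1/n\le\eps\le1/\log n$, and within a factor $O(\sqrt{\log\log n})$ for every fixed throughput fraction below $1$. The networks used have unbounded degrees and unequal capacities.
\end{itemize}

\section{System Model and Definitions}

\subsection{Network model}

The network is an undirected graph $G=(N,E)$ with $n\ge4$ nodes. Link $e$ has capacity $c_e>0$, shared by its two directions. A \emph{traffic matrix} $\lambda$ gives a rate $\lambda_{sd}\ge0$ for each source $s$ and destination $d$. We write $\log$ for the logarithm to base $2$, and put $I=\lfloor\log n\rfloor+1$.

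A \emph{flow} $F$ is a finite family of directed walks $P$ with rates $f_P>0$. A walk may have no links. The total rate is $|F|=\sum_Pf_P$. The \emph{load} $F(e)$ is the total rate crossing $e$, counted with multiplicity. The flow \emph{routes} $\lambda$ if its walks from $s$ to $d$ have total rate $\lambda_{sd}$ for all $s\ne d$. A \emph{rerouting} of $F$ is a flow that routes the same traffic matrix. The matrix $\lambda$ is \emph{feasible} if some flow routes it with $F(e)\le c_e$ for all $e$.

\subsection{Layers}

A linear order of the nodes defines a DAG, in which each link points from its earlier end to its later end.

\begin{definition}
A \emph{layering} with $k$ layers is a sequence $(D_1,\dots,D_k)$ of such DAGs. A walk \emph{follows} the layering if it is a concatenation $P_1P_2\cdots P_k$, where $P_i$ is a directed path of $D_i$, possibly with no links. The layering \emph{supports} $\lambda$ if $\lambda$ is routed within the capacities by a flow whose walks all follow it.
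\end{definition}

We say that a flow \emph{uses $k$ layers} if all its walks follow one layering with at most $k$ layers. Deleting a closed subwalk does not stop a walk from following a layering, so a supporting flow can always be taken to consist of simple paths.

The quantity studied in this paper is $K(n,\rho)$. It is the least $k$ such that, for every network with at most $n$ nodes and every feasible $\lambda$, some layering with $k$ layers supports $\rho\lambda$.

\subsection{Properties of layerings}

We use the following rules throughout.
\begin{enumerate}
\item Two layerings can be placed one after the other. The result is followed by every walk that follows either one, and by every walk of the first continued by a walk of the second.
\item Flows inside disjoint node sets can share their layers. In the $i$th layer we list the sets one after another, each in its own $i$th order.
\item An order and its reverse are two layers that every one-link walk follows. If the order lists children before parents in a rooted forest, then every path of the forest follows them.
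\item A rerouting of a family of subwalks can be substituted for these subwalks. A subwalk from $v$ to $v'$ is replaced by the new walks from $v$ to $v'$, in proportion to their rates.
\end{enumerate}

The next lemma is the standard fact on which \cite{RLPM} is based.

\begin{lemma}\label{lem:acyclic}
For every flow $F$ there is a flow $F'$ that uses one layer, has $F'(e)\le F(e)$ for all $e$, and has the same total rate starting and the same total rate ending at every node.
\end{lemma}
\begin{proof}
Let $\alpha(v)$ and $\alpha'(v)$ be the rates starting and ending at $v$. Add up the walks to a single-commodity flow and cancel all directed cycles, including those of length two. The result is acyclic and has net outflow $\alpha(v)-\alpha'(v)$ at $v$. Decompose it into paths from nodes of positive net outflow to nodes of negative net outflow, and take a topological order. Finally, add at each $v$ a walk with no links and rate $\min\{\alpha(v),\alpha'(v)\}$, if this is positive.
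\end{proof}

In general $F'$ is not a rerouting of $F$, because it may pair the sources with different destinations. It is a rerouting when all walks have the same destination. Applying the lemma to each destination gives a rerouting that uses $n$ layers and adds no load.

\section{Constructing the Layers}

Suppose that many paths visit the same well-connected set of nodes. We can treat their first parts as one commodity and their second parts as another, and then restore the correct pairing inside the set. This takes few layers, however many commodities are involved. We do this for a small number of large sets. The paths that avoid the large sets are cut into pieces that lie in small sets, and these pieces are handled by recursion.

\subsection{Hubs}

Let $u\ge0$ be weights on the links and $w\ge0$ weights on the nodes. We write $w(S)$ for the weight of a node set, and $u(S,S')$ for the weight of the links between two sets. Let $R=O(\log^2n)$ be the number fixed in Appendix~\ref{app:hub}.

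\begin{definition}
A set $C\subseteq N$ is a \emph{hub} for $(u,w)$ if it has a layering with at most $R$ layers and the following property. Every traffic matrix on $C$ in which each node $v$ sends at most $w(v)$ and receives at most $w(v)$ can be routed inside $C$, following the layering, with load at most $Ru(e)$ on each link $e$.
\end{definition}

\begin{lemma}\label{lem:hub}
If $C$ is not a hub for $(u,w)$, then some $S\subset C$ satisfies
\begin{equation}\label{eq:sparse}
u(S,C\setminus S)<\min\{w(S),w(C\setminus S)\}.
\end{equation}
For any $C$ and rational weights, either such a set or the layering of a hub can be found in expected polynomial time.
\end{lemma}
\begin{proof}
The proof is a weighted form of the cut-matching game of Khandekar, Rao and Vazirani \cite{KRV}. It is given in Appendix~\ref{app:hub}.
\end{proof}

\begin{lemma}\label{lem:partition}
Every set $X\subseteq N$ can be partitioned into hubs for $(u,w)$ so that the links between different parts have total $u$-weight at most $I\,w(X)$.
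\end{lemma}
\begin{proof}
Split parts along cuts that satisfy \eqref{eq:sparse} until all parts are hubs. At each split, charge $w(v)$ to every node $v$ on the side with fewer nodes. By \eqref{eq:sparse} the charges pay for the cut. The part containing a node shrinks by at least half whenever the node is charged, so each node is charged at most $\log n$ times.
\end{proof}

\subsection{Splitting a flow}

Let $F$ be a flow on simple paths inside a set $X$, and fix $\sigma\ge2$ and $\delta>0$. A subset of $X$ is \emph{small} if it has at most $|X|/\sigma$ nodes, and \emph{large} otherwise.

A path that only touches a large hub cannot always be sent through it, because the hub may be too weak to serve all such paths. Algorithm~\ref{alg:split} therefore concentrates the rate of each path on the nodes that it still has in large parts, and then partitions again. In each round a path either finds hubs that can serve it, or loses more than half of these nodes.

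\begin{algorithm}[h]
\caption{Splitting a flow $F$ inside $X$}\label{alg:split}
\begin{algorithmic}[1]
\State $u(e)\gets\delta F(e)/(2RI)$ for all $e$; \ $\Pi\gets\{X\}$; \ all paths are unmarked
\For{$I$ rounds}
\State For each unmarked path $P$, let $V(P)$ be its set of nodes in large parts of $\Pi$
\State $w(v)\gets\sum f_P/|V(P)|$, summed over unmarked $P$ with $v\in V(P)$
\State Refine $\Pi$ by partitioning each large part into hubs for $(u,w)$ (Lemma~\ref{lem:partition})
\State Mark each unmarked $P$ such that $V(P)\ne\emptyset$ and at least half of $V(P)$ is still in large parts
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Let $\beta=\lceil4RI^3/\delta\rceil$, and let $\Pi$ be the final partition of Algorithm~\ref{alg:split}. The paths of $F$, with their rates, can be divided into three flows $F_1,F_2,F_3$ such that:
\begin{enumerate}
\item $F_1$ has a rerouting inside $X$ that uses $I\sigma(R+2)$ layers and has load at most $F_1(e)+\delta F(e)$;
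\item each path of $F_2$ visits only small parts of $\Pi$ and has at most $\beta$ links between different parts;
\item $|F_3|\le|F|/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F_1$ consist of the marked paths. Consider one round, and a path $P$ marked in that round. Make one copy of $P$ for each of its nodes that is still in a large part, and call that node the \emph{anchor} of the copy. Divide $f_P$ equally among the copies. There are at least $|V(P)|/2$ copies, so the total rate anchored at a node $v$ in this round is at most $2w(v)$.

Let $C$ be a large part at the end of the round. It is a hub for $(u,w)$. Cut each copy anchored in $C$ at its anchor. Apply Lemma~\ref{lem:acyclic} to the first parts to obtain a flow $F^{\rm in}$, and to the second parts to obtain a flow $F^{\rm out}$. To the traffic of these copies from $s$ to $d$, assign a walk of $F^{\rm in}$ that starts at $s$ and a walk of $F^{\rm out}$ that ends at $d$, each in proportion to its rate. This uses up both flows exactly.

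It remains to carry the traffic from the end of its first walk to the start of its second walk. In this traffic matrix, each node $v\in C$ sends and receives the rate anchored at $v$, which is at most $2w(v)$. The hub routes it with load at most $2Ru(e)=\delta F(e)/I$ on the links inside $C$. Thus $C$ needs $R+2$ layers. There are at most $\sigma$ large parts and they are disjoint. Summing over the $I$ rounds proves the first claim.

For a path that is never marked, the number of its nodes in large parts is either zero or falls by more than half in each round. Since $n<2^I$, the path ends up visiting only small parts. Put it in $F_2$ if it has at most $\beta$ links between different parts, and in $F_3$ otherwise.

In each round $w(X)\le|F|$. By Lemma~\ref{lem:partition}, the links between different parts of $\Pi$ have total $u$-weight at most $I^2|F|$. Their total load under $F$ is therefore at most $2RI^3|F|/\delta\le\beta|F|/2$. This load is at least $\beta|F_3|$, which proves the third claim.
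\end{proof}

\subsection{Recursion}

In the rest of this section we write $\Lambda=(\log n)/\eps$.

\begin{lemma}\label{lem:balanced}
Let $1/n\le\eps\le1/2$. Let $F$ be a flow on simple paths such that $|F|$ is at most $n^8$ times the smallest rate. Then $F$ has a rerouting that uses $2^{O(\sqrt{\log n\log\Lambda})}$ layers and has load at most $(1+\eps/2)F(e)$.
\end{lemma}
\begin{proof}
Set $\sigma=2^{\sqrt{\log n\log\Lambda}}$, $J=9I$ and $\delta=\eps/(2JI)$. A \emph{subflow} is obtained by choosing link-disjoint subpaths from each path of $F$, each with at least one link and with the rate of its path. The total rate of a subflow is at most $n|F|$, which is less than $2^J$ times the smallest rate.

We claim that every subflow inside a set $X$ of at most $\sigma^i$ nodes has a rerouting inside $X$ that uses $k_i$ layers and multiplies each load by at most $1+iJ\delta$, where
\begin{equation}\label{eq:rec}
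k_0=0,\qquad k_i=J\bigl(I\sigma(R+2)+(\beta+1)(k_{i-1}+2)\bigr).
\end{equation}
For $i=0$ the subflow is empty. For $i\ge1$, apply Lemma~\ref{lem:split} to the subflow, then to its remainder $F_3$, and so on. After $J$ passes the remainder has total rate below the smallest rate, so it is empty.

In each pass, $F_1$ is rerouted by Lemma~\ref{lem:split}. Each path of $F_2$ consists of at most $\beta+1$ segments inside small parts, joined by single links. The segments with at least one link inside a given small part form a subflow, which we reroute by induction. The parts are disjoint, so these reroutings share $k_{i-1}$ layers. We repeat these layers $\beta+1$ times, with two more layers after each repetition for the joining link. All the rerouted paths of $F_2$ follow the resulting layering. This gives \eqref{eq:rec}.

Every path of the subflow belongs to $F_1$ or $F_2$ in exactly one pass. The recursive calls multiply loads by at most $1+(i-1)J\delta$, and each pass adds at most $\delta$ times the load of the subflow. This proves the claim.

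Take $i=\lceil\log n/\log\sigma\rceil\le I$. The load factor is at most $1+\eps/2$. The numbers $I,J,R,\beta$ are all at most $\Lambda^{O(1)}$, so \eqref{eq:rec} gives $k_i\le\sigma\Lambda^{O(i)}$. Finally, $i\log\Lambda\le\sqrt{\log n\log\Lambda}+\log\Lambda$, and $\log\Lambda\le2\log n$.
\end{proof}

\subsection{Arbitrary rates}

We now remove the condition on the rates. A path can use a link almost for free if the load of the link is much larger than the rate of the path. This lets us separate the different scales of the flow.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$. Every flow $F$ in an undirected network with $n$ nodes has a rerouting $F'$ that uses
\[
2^{O\left(\sqrt{\log n\,\log((\log n)/\eps)}\right)}
\]
layers and satisfies $F'(e)\le(1+\eps)F(e)$ on every link. The same bound holds for $K(n,1-\eps)$. For rational data, the layering can be computed in expected polynomial time.
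\end{theorem}
\begin{proof}
If $\eps<1/n$, the $n$ layers given by Lemma~\ref{lem:acyclic} meet the bound. Assume $\eps\ge1/n$. Delete closed subwalks, and pass to a basic solution of the linear system that fixes the traffic matrix and the loads. We may then assume that $F$ consists of at most $2n^2$ simple paths.

Let $B=8n^2/\eps$. For each integer $i$, let $G_i$ be the graph on $N$ formed by the links with $F(e)\ge B^i$. Let $T$ be a spanning forest of maximum total load. It contains a spanning tree of every component of every $G_i$. For each component $Y$ of $G_i$, fix a largest component $Y'$ of $G_{i+2}$ inside $Y$, and put $X_{i,Y}=Y\setminus Y'$.

A path $P$ with $B^i\le f_P<B^{i+1}$ lies in a component $Y$ of $G_i$. We assign it to the pair $(i,Y)$. If $P$ meets $Y'$, replace the section between its first and last nodes in $Y'$ by the path of $T$ between them. Each link $e$ of this tree path has $F(e)\ge B^{i+2}>Bf_P$. Hence all the replacements together add at most $2n^2F(e)/B=\eps F(e)/4$ to the load of any link $e$.

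Every path now consists of a prefix inside its set $X_{i,Y}$, one link, a path of $T$, one link, and a suffix inside $X_{i,Y}$. Some of these pieces may be absent. The prefixes and suffixes assigned to $(i,Y)$ are at most $4n^2$ paths whose rates differ by a factor of at most $B$. Since $4n^2B\le32n^5\le n^8$, Lemma~\ref{lem:balanced} applies. It reroutes them on $k'=2^{O(\sqrt{\log n\log\Lambda})}$ layers. The rerouting stays inside $X_{i,Y}$, because it puts no load on unused links.

Give the pair $(i,Y)$ the color $(i\bmod2,\lfloor\log|Y|\rfloor)$. We claim that distinct pairs of the same color have disjoint sets. This is clear for pairs with the same index $i$. Otherwise, suppose that a node lies in both $X_{i,Y}$ and $X_{j,Z}$, where $j\ge i+2$. Then $Z$ lies in a component of $G_{i+2}$ inside $Y$ other than $Y'$. So $|Z|\le|Y|/2$, and the colors differ.

There are at most $2I$ colors, so all prefixes and suffixes together use $2Ik'$ layers. The complete paths use $4Ik'+6$ layers, and the load is at most $(1+\eps/2+\eps/4)F(e)$. If $F$ respects the capacities, then so does $(1-\eps)F'$. This gives the bound on $K(n,1-\eps)$.

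At each depth of the recursion, the nonempty subflows consist of link-disjoint pieces of the original paths, so there are polynomially many of them. The layers are determined from these subflows by polynomially many applications of Lemmas~\ref{lem:acyclic} and~\ref{lem:hub}. The walks of $F'$ need not be listed.
\end{proof}

The flow $(1-\eps)F'$ loads no link more than $F$ does. The theorem therefore also applies under interference, whenever the achievable rates depend only on the undirected link loads and stay achievable when loads decrease.

\section{Backpressure on the Layers}

Given a layering, each node $v$ keeps a buffer $(v,i)$ for each layer $i$. New packets enter at layer $1$. A packet may move from $(v,i)$ to $(v',j)$ if $j\ge i$ and $D_j$ directs the link $\{v,v'\}$ from $v$ to $v'$. A packet for destination $d$ is admitted only to buffers from which $d$ can be reached, and it leaves the network when it reaches $d$.

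Order the buffers by layer, and within a layer by its node order. Every move goes forward in this order. So a packet never returns to a buffer, although it may return to a node in a later layer. Also, with finite buffers there is no deadlock, because a packet in the last nonempty buffer always has a move available. This is the argument of \cite{MS}.

For the throughput we take the buffers to be unbounded, as in \cite{TE,RLPM}, and we treat data as divisible. Let $Q_b^d(t)$ be the backlog for destination $d$ in buffer $b$ in slot $t$. It is zero at the buffers of $d$. If several links draw on the same backlog in Algorithm~\ref{alg:bp}, they divide it in any way.

\begin{algorithm}[h]
\caption{Layered backpressure (executed at link $e$ in slot $t$)}\label{alg:bp}
\begin{algorithmic}[1]
\State Among the destinations $d$ and their allowed moves $b\to b'$ over $e$, maximize $Q_b^d(t)-Q_{b'}^d(t)$
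\If{the maximum is positive}
\State Send $c_e$ units for $d$ from $b$ to $b'$, or as much as is available
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:bp}
Let $\lambda$ be feasible, and take the layering of Theorem~\ref{thm:upper} for a flow that routes $\lambda$ within the capacities. Suppose that the arrivals are i.i.d.\ over slots, have finite second moments, and have rates at most $(1-\eps)\lambda_{sd}$. Then Algorithm~\ref{alg:bp} keeps the time average of the expected total backlog bounded.
\end{corollary}
\begin{proof}
The backpressure stability theorem \cite{TE,GNT} gives this conclusion whenever the arrival rates, increased by some $\gamma>0$ at every queue, can be carried by a flow on the allowed moves within the link capacities. By Theorem~\ref{thm:upper}, the arrival rates can be carried with load at most $(1-\eps^2)c_e$. Every queue has a route to its destination, so the spare capacity carries the extra rates when $\gamma$ is small.
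\end{proof}

\subsection{Changes in the traffic}

The layers of Theorem~\ref{thm:upper} depend on the traffic, as does the DAG found by link reversal in \cite{RLPM}. The next theorem shows that this dependence cannot be avoided.

\begin{theorem}\label{thm:fixed}
For every $m\ge100$ there is a network with $7m+1$ nodes and unit capacities that has the following property. For every layering with $k\le m/100$ layers, there is a feasible $\lambda$ such that the layering does not support $\frac89\lambda$.
\end{theorem}
\begin{proof}
Take nodes $s_0,\dots,s_m$. For each stage $i=1,\dots,m$, add a \emph{middle link} $\{a_i,b_i\}$. Join each of $s_{i-1},s_i$ to each of $a_i,b_i$ by a path of two links, called an \emph{arm}.

Choose a direction for each middle link, independently and uniformly at random. These directions determine a simple path from $s_0$ to $s_m$ that crosses every middle link in its chosen direction. Call the $2m$ arms that it avoids \emph{blocked}. Let $\lambda$ have one unit from $s_0$ to $s_m$, and one unit between the two ends of each of the $4m$ blocked links. This matrix is feasible.

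Suppose that $\frac89\lambda$ is supported. Each one-hop commodity has an endpoint in the middle of a blocked arm, so all its traffic crosses a blocked link. This leaves a total capacity of at most $4m/9$ on the blocked links. The commodity from $s_0$ to $s_m$ has rate $8/9$, so one of its simple paths uses at most $m/2$ blocked links, and hence at most $m/4$ blocked arms. This path passes the stages in order, and in at least $3m/4$ stages it crosses the middle link in the chosen direction.

Thus there is a nondecreasing sequence $j_1,\dots,j_m$ such that $D_{j_i}$ agrees with the chosen direction of the $i$th middle link for at least $3m/4$ indices $i$. For a fixed sequence, Hoeffding's inequality bounds the probability of this by $e^{-m/8}$. There are at most $\binom{m+k}{k}\le(101e)^{m/100}<e^{m/8}$ sequences. So for some choice of directions no such sequence exists.
\end{proof}

\section{Lower Bound on the Number of Layers}

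We now show that the bound of Theorem~\ref{thm:upper} is nearly optimal, even when the layers are chosen for the traffic. We allow a more powerful kind of layer.

A \emph{channel} is a link with a direction. A \emph{channel layer} is a linear order of the channels, and a walk \emph{ascends} in it if the walk uses channels in increasing order. A walk follows a sequence of channel layers if it is a concatenation of walks that ascend in the successive layers. As before, closed subwalks can be deleted. Every layer gives a channel layer, by sorting the channels according to the position of their starting nodes. Every virtual layer with an acyclic channel dependency graph \cite{DS} also gives one, by topological sorting.

The network is built from a base graph in which a single layer can serve only a tiny fraction of the paths. We place a copy of this graph at each point of a lattice, and make each commodity cross many copies along a straight line. The use of lattice vectors of equal length to force straight routes goes back to Behrend \cite{Beh}. Related constructions give lower bounds for shortcuts and spanners \cite{Hes,AB}.

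Fix $0<\rho<1$ and an integer $t$ with $\rho\ge2^{-t/4}$. Put
\[
\kappa=2^{13},\quad \ell=\kappa t,\quad r=5\ell,\quad k=\lfloor2^{t/2}\rfloor,\quad L=8k,\quad \mu=\frac{\rho}{2-\rho}.
\]

\subsection{Base graph}

Let $\Delta=258$. By Lubotzky, Phillips and Sarnak \cite{LPS}, for every $g$ there is a $\Delta$-regular graph with girth greater than $g$, with $2^{O(g)}$ nodes, and with second largest adjacency eigenvalue at most $2\sqrt{\Delta-1}$. Let $H$ be such a graph for $g=16r/\rho$, and let $h$ be its number of nodes. Then $\log h=O(t/\rho)$.

A walk is \emph{reduced} if it never crosses a link and immediately returns over it. A reduced walk of $H$ with at most $g$ links is a simple path. The number of reduced walks with $\ell$ links is $W=h\Delta(\Delta-1)^{\ell-1}$.

\begin{lemma}\label{lem:few}
In any linear order of the channels of $H$, at most $\kappa\ell\,2^{-t}W$ reduced walks with $\ell$ links ascend.
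\end{lemma}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

Choose a maximal family of reduced walks with $r$ links such that no two of them share $\ell$ consecutive links, in either direction. We index these paths by \emph{types} $\theta$. The path $P_\theta$ starts at $a_\theta$ and ends at $b_\theta$.

There are $W(\Delta-1)^{r-\ell}$ reduced walks with $r$ links, and each chosen path excludes at most $2r^2(\Delta-1)^{r-\ell}$ of them. The number $p$ of types therefore satisfies
\begin{equation}\label{eq:types}
W/(2r^2)\le p\le W.
\end{equation}
In particular, $\log p=O(t/\rho)$.

\subsection{Network and traffic}

Suppose that we have nonzero vectors $z_\theta\in\mathbb Z^m$, one for each type, with equal Euclidean norms, with entries at most $q$ in absolute value, and with
\begin{equation}\label{eq:code}
|\langle z_\theta,z_{\theta'}\rangle|\le\mu\|z_\theta\|^2\qquad\text{for }\theta\ne\theta'.
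\end{equation}
The integers $m$ and $q$ are chosen in the proof of Theorem~\ref{thm:lower}.

Place a copy of $H$ at every $x\in\mathbb Z^m$, and write $(x,v)$ for its nodes. For every $x$ and $\theta$, add a link from $(x,b_\theta)$ to $(x+z_\theta,a_\theta)$. We call it a \emph{connector} of type $\theta$, and call this direction \emph{forward}.

Let $M=4mLq$. For every $\theta$ and every $x\in\{1,\dots,M\}^m$, the matrix $\lambda$ has a unit commodity of type $\theta$ from $(x,a_\theta)$ to $(x+Lz_\theta,a_\theta)$. Its \emph{standard route} crosses a copy of $P_\theta$ and then a forward connector of type $\theta$, $L$ times in succession. The network consists of the nodes and links on the standard routes. The capacity of a link is the number of standard routes that use it, so $\lambda$ is feasible.

Each connector has capacity at most $L$. The connectors have total capacity $pM^mL$, and the other links have total capacity $pM^mLr$. The network meets at most $(M+2Lq)^m\le2M^m$ copies of $H$. Its number of nodes $n'$ therefore satisfies
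\begin{equation}\label{eq:size}
\log n'=O\bigl(t/\rho+m(t+\log m+\log q)\bigr).
\end{equation}

The connector from $(x,b_\theta)$ to $(x+z_\theta,a_\theta)$ has four \emph{ramps}. They are the last $\ell$ links of $P_\theta$ in copy $x$ and the first $\ell$ links of $P_\theta$ in copy $x+z_\theta$, each walked in either direction. By the choice of the types, no walk is a ramp of two different connectors.

A \emph{lap} of type $\theta$ is a simple path whose first and last links are two distinct forward connectors of type $\theta$, and which has no other connector of type $\theta$. Give each connector length $r$ and every other link length $1$. A lap is \emph{short} if its length, without its last connector, is at most $g$.

A route need not resemble a standard route, and it may use connectors of other types. The next lemma shows that it still cannot avoid the ramps.

\begin{lemma}\label{lem:ramp}
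Every short lap contains some connector together with one of the ramps of that connector.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ramp}.
\end{proof}

\subsection{Counting laps}

\begin{lemma}\label{lem:count}
If $t$ exceeds an absolute constant, then no sequence of $k$ channel layers supports $\rho\lambda$.
\end{lemma}
\begin{proof}
Suppose that some sequence does, and take a supporting flow on simple paths. Its total rate is $\rho pM^m$. Choose one of its paths at random, in proportion to the rates, and let $\theta$ be the type of its commodity. Let $C$ be the number of connectors on the path. The total capacities imply that $\mathbb E[C]\le L/\rho$, and that the expected length of the path is at most $2rL/\rho$.

Let $C^+$ and $C^-$ count the forward and backward crossings of connectors of type $\theta$, and put $Z=C^+-C^-$. The path has displacement $Lz_\theta$ in the lattice. Taking the inner product with $z_\theta$ and using \eqref{eq:code}, we get
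\[
L\le Z+\mu(C-C^+-C^-)\le(1-\mu)Z+\mu C.
\]
Hence $\mathbb E[Z]\ge L(1-\mu/\rho)/(1-\mu)=L/2$.

In the sequence of type-$\theta$ crossings, all but at most $C^-+1$ of the forward crossings are followed by another forward crossing. So the path contains at least $Z-1$ laps of type $\theta$. Without their last connectors these laps are link-disjoint. The expected number of laps that are not short is thus at most $(2rL/\rho)/g=L/8$. The laps also have disjoint sets of interior nodes, so at most $k-1$ of them contain a change of layer. Call a lap \emph{good} if it is short and ascends in a single layer. The expected number of good laps is at least
\[
L/2-1-L/8-(k-1)=L/4.
\]

Call a connector \emph{easy} if one of its ramps ascends in some layer. By Lemma~\ref{lem:ramp}, every good lap contains an easy connector. A connector lies in at most two laps of the path. So the total load on the easy connectors is at least $\rho pM^mL/8$.

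On the other hand, apply Lemma~\ref{lem:few} to each layer and each copy of $H$, extending the order in any way to the missing channels. With \eqref{eq:types}, this shows that the number of easy connectors is at most
\[
k\cdot2M^m\cdot\kappa\ell\,2^{-t}W\le4k\kappa\ell r^2\,2^{-t}pM^m.
\]
Each has capacity at most $L$. Comparing load and capacity gives $\rho\le32k\kappa\ell r^22^{-t}$. Since $\rho\ge2^{-t/4}$ and $k\le2^{t/2}$, this implies $2^{t/4}\le800\kappa^4t^3$, which is false for large $t$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $a>0$ such that, for all sufficiently large $n$:
\begin{enumerate}
\item $K(n,\rho)\ge2^{a\sqrt{\rho^3\log n}}$ whenever $(\log n)^{-1/4}\le\rho<1$;
\item $K(n,1-\eps)\ge2^{a\sqrt{\log n\,\log(1/\eps)}}$ whenever $1/n\le\eps\le1/2$.
\end{enumerate}
Both bounds remain true when channel layers are allowed.
\end{theorem}
\begin{proof}
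By Lemma~\ref{lem:count}, more than $2^{t/2}$ layers are needed whenever $t$ is large and $n'\le n$. It remains to choose $t$ and the vectors. Below, $a'>0$ is a sufficiently small absolute constant.

For the first bound, let $t=\lfloor a'\sqrt{\rho^3\log n}\rfloor$. For large $n$, this $t$ is large and satisfies $\rho\ge2^{-t/4}$. Choose the vectors independently and uniformly from $\{-1,1\}^m$, so that $q=1$. A pair violates \eqref{eq:code} with probability at most $2e^{-\mu^2m/2}$, and $\mu\ge\rho/2$. So suitable vectors exist with $m=O(\rho^{-2}\log p)=O(t/\rho^3)$. Then $\log m=O(t)$, and \eqref{eq:size} gives $\log n'=O(t^2/\rho^3)$. This is at most $\log n$ by the choice of $a'$.

The second bound follows from the first when $\eps>2^{-19}$. Otherwise let
\[
\rho=1-\eps,\qquad t=\lfloor a'\sqrt{\log n\,\log(1/\eps)}\rfloor,\qquad q=\lfloor\min\{(8\eps)^{-1/2},2^t\}\rfloor.
\]
Then $q\ge256$ and $\mu\ge1-2\eps$. Choose vectors from $\{1,\dots,q\}^m$ greedily, so that any two differ in at least $m/2$ coordinates. Each choice excludes at most $2^mq^{m/2}$ vectors, so we obtain at least $(\sqrt q/2)^m\ge2^mq^{m/4}$ of them. Their squared norms take at most $mq^2$ values, so at least $q^{m/4-2}$ have the same norm. This is at least $p$ for some $m=O(t/\log q)$. Any two of these vectors satisfy
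\[
0\le\langle z,z'\rangle=\|z\|^2-\tfrac12\|z-z'\|^2\le\Bigl(1-\frac1{4q^2}\Bigr)\|z\|^2\le\mu\|z\|^2.
\]
Now \eqref{eq:size} gives $\log n'=O(t^2/\log q)=O(t+t^2/\log(1/\eps))$. Since $\eps\ge1/n$, this is at most $\log n$ by the choice of $a'$.
\end{proof}

\begin{corollary}\label{cor:main}
As $n\to\infty$,
\begin{align*}
K(n,1-\eps)&=2^{\Theta\left(\sqrt{\log n\,\log(1/\eps)}\right)}&&\text{uniformly for }1/n\le\eps\le1/\log n,\\
K(n,\rho)&=2^{(\log n)^{1/2+o(1)}}&&\text{for every fixed }0<\rho<1.
\end{align*}
The same is true for channel layers.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the first range $\log((\log n)/\eps)\le2\log(1/\eps)$. For the second upper bound, take $\eps=\min\{1-\rho,1/2\}$.
\end{proof}

\section{Conclusion}

One DAG carries any single-commodity flow. We have shown that, in an undirected network, a sequence of $2^{(\log n)^{1/2+o(1)}}$ shared DAGs carries any fixed fraction below $1$ of any given multicommodity flow. In the worst case, layered routing needs this many DAGs for any fixed fraction. The bounds are asymptotic, and we have not optimized the constants.

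Several questions remain open. For fixed $\eps$, the exponents of our two bounds differ by a factor $O(\sqrt{\log\log n})$. The lower bound does not cover schemes in which a packet may return to an earlier buffer class, which can need fewer buffers \cite{Ste}, or schemes with escape channels \cite{Dua}. Finally, our layers are computed centrally from the traffic matrix. It would be valuable to find them by distributed link reversals driven by the backlogs.

\appendix

\section{Proof of Lemma \ref{lem:hub}}\label{app:hub}

Put $\tau=2\ln(24n^2)$, $\nu=\lceil4\tau\ln(32n^3)\rceil$ and $R=8\nu+4$. We assume that no set satisfies \eqref{eq:sparse}, and show that $C$ is a hub. This is trivial if $w(C)=0$. Otherwise scale $u$ and $w$ so that $w(C)=1$.

\paragraph{Single-commodity flows.} Let $\alpha,\alpha'\le2w$ be nonnegative weights on $C$ with equal totals. For every $S\subseteq C$,
\[
\alpha(S)-\alpha'(S)\le\min\{\alpha(S),\alpha'(C\setminus S)\}\le2u(S,C\setminus S).
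\]
The max-flow min-cut theorem and Lemma~\ref{lem:acyclic} then give the following.
\begin{quote}
$(*)$ There is a flow inside $C$ with starting rates $\alpha$ and ending rates $\alpha'$ that uses one layer and has load at most $2u$.
\end{quote}

Let $C'=\{v\in C:w(v)\ge1/(2n)\}$, so that $w(C')\ge1/2$. Let $\pi$ be the restriction of $w$ to $C'$, scaled to a probability distribution. Then $1/(2n)\le\pi(v)\le2w(v)$ on $C'$.

\paragraph{Mixing.} We construct stochastic matrices $M_1,\dots,M_\nu$ on $C'$ that preserve $\pi$. After $j$ steps, let $x_v$ be row $v$ of $M_j\cdots M_1$, and let
\[
\Psi=\sum_v\pi(v)\|x_v-\pi\|^2.
\]
We always have $\sum_v\pi(v)x_v=\pi$. Initially the product is the identity, and $\Psi\le1$.

Choose $\xi\in\{-1,1\}^{C'}$ such that the numbers $y_v=\langle x_v-\pi,\xi\rangle$ satisfy
\begin{equation}\label{eq:proj}
\sum_v\pi(v)y_v^2\ge\Psi/2,\qquad (y_v-y_{v'})^2\le\tau\|x_v-x_{v'}\|^2\ \text{ for all }v,v'.
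\end{equation}
A uniformly random $\xi$ works with probability at least $1/24$. Indeed, the first sum has mean $\Psi$. Its second moment is at most $3\Psi^2$, by the Cauchy--Schwarz inequality and the bound $\mathbb E[y_v^4]\le3\|x_v-\pi\|^4$. So the first condition holds with probability at least $1/12$ by the Paley--Zygmund inequality. The second condition fails with probability at most $n^2e^{-\tau/2}=1/24$ by Hoeffding's inequality.

Let $\bar y$ be a median of $y$ under $\pi$. Write $\pi=\alpha+\alpha'$, where both terms have total $1/2$, $\alpha$ is supported on $\{y\le\bar y\}$, and $\alpha'$ is supported on $\{y\ge\bar y\}$. Take the flow $(*)$ from $\alpha$ to $\alpha'$ together with its reverse, and let $\phi(v,v')$ be their combined rate from $v$ to $v'$. The matrix $\phi$ is symmetric and has row sums $\pi$. Define
\[
M_{j+1}(v,v')=\tfrac12\,1_{[v=v']}+\frac{\phi(v,v')}{2\pi(v)}.
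\]
The traffic matrix $\pi(v)M_{j+1}(v,v')$ is routed with two layers and load at most $2u$.

The new row $v$ is the average of the vectors $(x_v+x_{v'})/2$ with weights $\phi(v,v')/\pi(v)$. By convexity and the parallelogram law, $\Psi$ decreases by at least $\frac14\sum_{v,v'}\phi(v,v')\|x_v-x_{v'}\|^2$. If $\phi(v,v')>0$, then $\bar y$ lies between $y_v$ and $y_{v'}$. Also, $y$ has mean zero under $\pi$. Therefore
\[
\sum_{v,v'}\phi(v,v')(y_v-y_{v'})^2\ge2\sum_v\pi(v)(y_v-\bar y)^2\ge2\sum_v\pi(v)y_v^2\ge\Psi.
\]
By \eqref{eq:proj}, each step multiplies $\Psi$ by at most $1-1/(4\tau)$. After $\nu$ steps, $\Psi\le1/(32n^3)$. Then $\|x_v-\pi\|\le1/(4n)$, and so
\begin{equation}\label{eq:mixed}
x_v(v')\ge\pi(v')/2\qquad\text{for all }v,v'\in C'.
\end{equation}

\paragraph{Routing.} Start with the distribution $\pi$ and apply the steps $M_\nu,\dots,M_1$ in this order. The distribution remains $\pi$ after each step, so each step is carried by the two-layer flow above. This routes the matrix $\pi(v)x_v(v')$ with $2\nu$ layers and load at most $2\nu u$. By \eqref{eq:mixed}, the matrix $\pi(v)\pi(v')$ is routed on the same layers with load at most $4\nu u$.

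Now take any traffic matrix on $C'$ in which each node $v$ sends and receives at most $\pi(v)$. Following Valiant and Brebner \cite{VB}, send the traffic through an intermediate node distributed according to $\pi$. Each of the two legs is dominated by the matrix $\pi(v)\pi(v')$. So $4\nu$ layers and load $8\nu u$ suffice.

Finally, take a traffic matrix on $C$ in which each node $v$ sends and receives at most $w(v)$. Fix the flow $(*)$ from $w$ to $\pi$. Move the sources to $C'$ along this flow, and reach the destinations from $C'$ along its reverse, choosing walks in proportion to their rates. What remains is a matrix of the kind just treated. In all we use $4\nu+2\le R$ layers and load at most $(8\nu+4)u=Ru$. The layers do not depend on the traffic matrix, so $C$ is a hub.

For the algorithm, run this construction without checking the assumption. Each use of $(*)$ is a maximum flow computation. If one fails, its minimum cut satisfies \eqref{eq:sparse}. If none fails, we obtain the layering of a hub. \qed

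\section{Proof of Lemma \ref{lem:few}}\label{app:few}

Divide the order into $\kappa$ consecutive blocks, each with at most $2h\Delta/\kappa$ channels. Fix a block. Let $E'$ be the set of links that have a channel in it, and let $A'$ be the adjacency matrix of $E'$. We first bound the spectral norm of $A'$.

Let $S$ be the set of nodes that meet more than $\Delta/256$ links of $E'$. Then $|S|\le512|E'|/\Delta\le h/8$. The adjacency matrix $A$ of $H$ satisfies, for every unit vector $x$ supported on $S$,
\[
x^{\mathsf T}Ax\le\Delta|S|/h+2\sqrt{\Delta-1}\le\Delta/4.
\]
The norm of a nonnegative symmetric matrix is attained at a nonnegative vector. So the links of $E'$ inside $S$ contribute a matrix of norm at most $\Delta/4$.

Direct each other link of $E'$ away from an end outside $S$. The resulting matrix has row sums at most $\Delta/256$ and column sums at most $\Delta$, so its norm is at most $\Delta/16$. These links contribute this matrix and its transpose. Hence $\|A'\|\le3\Delta/8\le(\Delta-1)/2$, and at most $h(\Delta-1)^t2^{-t}$ walks with $t$ links stay in the block.

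An ascending walk visits the blocks in order. If it has $\ell=\kappa t$ links, then $t$ consecutive links lie in one block. There are $\kappa$ choices for the block and at most $\ell$ choices for the position of these links. There are at most $(\Delta-1)^{\ell-t}$ ways to extend them to a reduced walk. The total is at most $\kappa\ell\,2^{-t}h(\Delta-1)^\ell\le\kappa\ell\,2^{-t}W$. \qed

\section{Proof of Lemma \ref{lem:ramp}}\label{app:ramp}

The proof is a small cancellation argument of the kind used in group theory \cite{LS}. Write the lap as
\[
e_0\,U_1\,e_1\,U_2\cdots U_j\,e_j,
\]
where each $e_i$ is a connector crossed in some direction, and each $U_i$ is a simple path inside one copy of $H$, possibly with no links. Suppose that the lap contains no connector together with one of its ramps.

Forget the lattice coordinates. If $e_i$ has type $\theta'$, let $\bar e_i$ be $P_{\theta'}$ or its reverse, whichever starts and ends at the same nodes of $H$ as $e_i$. Then $\bar e_j=\bar e_0$, and
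\[
\bar e_0\,U_1\,\bar e_1\cdots\bar e_{j-1}\,U_j
\]
is a closed walk in $H$. It has at most $g$ links, because the lap is short. We cancel the immediate reversals at each junction $\bar e_{i-1}U_i\bar e_i$.

First cancel the start of $U_i$ against the end of $\bar e_{i-1}$, as far as possible. Fewer than $\ell$ links cancel, since otherwise $U_i$ would begin with a ramp of $e_{i-1}$. Next cancel the end of what remains of $U_i$ against the start of $\bar e_i$. Again fewer than $\ell$ links cancel, since otherwise $U_i$ would end with a ramp of $e_i$. If some link of $U_i$ survives, the junction is now reduced.

Otherwise $U_i$ has fewer than $2\ell$ links. We claim that $e_{i-1}$ and $e_i$ then have different types. Suppose that both have type $\theta'$.
\begin{itemize}
\item If they are crossed in the same direction, then $U_i$ joins the two ends of $P_{\theta'}$ and is shorter than it. This gives a cycle of $H$ with fewer than $7\ell$ links, contrary to the girth.
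\item If they are crossed in opposite directions, then $U_i$ starts and ends at the same node, so it has no links. Only one connector of type $\theta'$ meets that node. The lap therefore crosses it twice, which a simple path cannot do.
\end{itemize}
Since the types differ, their paths do not share $\ell$ consecutive links. So fewer than $\ell$ further links cancel between $\bar e_{i-1}$ and $\bar e_i$, and then the junction is reduced.

Each $\bar e_i$ has $5\ell$ links and loses fewer than $2\ell$ at each end. Its middle survives, so the cancellations at different junctions do not interact. We are left with a reduced closed walk in $H$ that has at least one link and at most $g$ links. This contradicts the girth of $H$. \qed

\end{document}
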